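# One-sided piecewise-deterministic Markov processes on a time grid: identifiability at every step and minimax estimation of the transition kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a piecewise-deterministic Markov process on an interval, which jumps against its flow and is forced to jump at a threshold. One path is recorded at times $0,\Delta,\dots,n\Delta$, with $\Delta$ fixed, so that no jump is observed. We prove that the law of these data determines the flow, the jump rate and the transition kernel, for every $\Delta>0$. This fails for two-sided jumps. When the flow is known, the other characteristics can be estimated at a polynomial rate at every step. For irrational $\Delta$, measured in crossing times of the interval, we find the exact pointwise rate. The minimax quadratic risk for a transition density of large enough smoothness $s$ is $O(n^{-s/(s+\lceil\Delta\rceil+2)})$ at almost every point, and has exactly this order on an explicit set of positive measure.

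## 1. Introduction

This paper deals with recovering the transition kernel of a piecewise-deterministic Markov process (PDMP) when none of its jumps is observed. The data are the positions of one path on a time grid whose step is fixed and arbitrary.

A PDMP [7] is specified by a flow, a jump rate $\lambda$ and a transition kernel $Q$. Azaïs [1] estimated the density $q$ of $Q$ from the pre-jump and post-jump locations, allowing for forced jumps at the boundary. The jump rate has been studied in [3, 10, 19], with nearly minimax rates in [19]. All these methods take the jumps as data. Azaïs and Denis [2] review this literature, and point to noisy observation on a grid, which hides the jumps, as probably the hardest scheme. We treat the grid without noise. To our knowledge, even the identifiability of a general state-dependent kernel was not known in this case.

Nonparametric inference at a fixed step has mostly relied on one of two structures. The first is translation invariance of the jumps, as in decompounding [5], Lévy processes [21] and the M/G/1 workload [16, 18]. The second is reversibility, as for diffusions [13, 15, 22], where the generator is the only self-adjoint logarithm of the transition operator. Our processes have neither. Their eigenvalues have unbounded imaginary parts, so distinct generators could produce the same sampled chain, however small the step. This is the aliasing problem [23].

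We show that aliasing never occurs for smooth one-dimensional processes that jump against the flow and have a positive forced-jump density. One-sided jumps are typical of growth-fragmentation, congestion control and storage models. We then determine the statistical cost of not seeing the jumps. At the hardest points it is $\lceil\Delta\rceil+1$ derivatives.

Forced jumps, a source of difficulty in [1], are our main tool. An oscillation that leaves through the threshold re-enters at the other end of the interval, integrated once. At high frequency the sampled chain therefore acts as a rotation by $\Delta$ modulo $1$. The data relate the jump intensity at $(x,y)$ to its value at $(x+\Delta,y+\Delta)$ modulo $1$. After finitely many rotations this pair represents an upward jump, whose intensity is known to be zero. The rate is found by counting the integrations along the way.

Several ingredients are borrowed. The commutation of the generator with the transition operator was used for inference by Hansen and Scheinkman [14]. Volterra transformation operators are classical, see [20] for equations of our type and [26] for related inverse spectral problems. The analysis of the spectrum follows the theory of delay equations [4]. We pass from linear to nonlinear stability as Stefanov and Uhlmann do [24]. The final estimator is a one-step correction in the manner of Le Cam, whose weight is obtained by convex duality, in the spirit of [8].

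Section 2 states the model and the results. Section 3 gives a counterexample and discusses the hypotheses. The proofs occupy Appendices A to D.

## 2. Problem formulation

### 2.1. Definition of the process

The process $(X_t)$ lives on $[0,1[$ and follows $\dot x=b(x)$ between jumps. A spontaneous jump from $x$ into $dy$ occurs at rate $k(x,y)\,dy$, where $k\ge0$ is defined on $\mathbb T=\{0\le y\le x\le1\}$. Thus
$$\lambda(x)=\int_0^xk(x,y)\,dy,\qquad q(x,y)=k(x,y)/\lambda(x)\quad\text{when }\lambda(x)>0.$$
On reaching $1$, the path is forced to jump and lands with probability density $g$. We write $(P_t)$ for the semigroup and $P=P_\Delta$. We observe $Y_i=X_{i\Delta}$ for $0\le i\le n$. The initial law is fixed and arbitrary.

**Assumption 2.1.** The functions $b$, $k$, $g$ are of class $C^3$ on their closed domains, and $b$, $g$ are positive.

### 2.2. Main results

**Theorem 2.2.** *Let $\Delta>0$. If two processes satisfying Assumption 2.1 have the same $P_\Delta(x,\cdot)$ for almost every $x$, then they have the same $b$, $k$ and $g$.*

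The proof is in Appendix B.1.

For estimation we suppose that the flow is known. Let $\vartheta(x)=\int_0^x1/b$, and let $D=\vartheta(1)$ be the crossing time. Taking $\vartheta/D$ as space variable and $D$ as time unit, we may assume that $b=1$. From now on, $\Delta$ is therefore the sampling step divided by the crossing time.

Fix an integer $s\ge3$ and $B\ge2$. Let $\Theta=\Theta_s(B)$ be the set of parameters $\theta=(k,g)$ with $g\ge1/B$ and with all derivatives of orders $0,\dots,s$ bounded by $B$. Let $F_\theta$ be the stationary distribution function of $(Y_0,Y_1)$.

**Theorem 2.3.** *Let $\Delta>0$ and $s>\Delta+10$. For $\theta,\tilde\theta\in\Theta$,*
$$\|\theta-\tilde\theta\|_\infty\le C\|F_\theta-F_{\tilde\theta}\|_\infty^{s/(s+\Delta+10)}.\tag{1}$$
*Moreover, for $n\ge2$,*
$$c\,n^{-s/(s+\lceil\Delta\rceil+2)}\le\inf_{\widehat\theta_n}\sup_{\theta\in\Theta}\mathbf E_\theta\|\widehat\theta_n-\theta\|_\infty^2\le C\Big(\frac{\log n}n\Big)^{s/(s+\Delta+10)}.$$

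The upper bounds are proved in Appendix B.2, and the lower bound in Appendix D.

To state the exact rates, put $m=\lfloor\Delta\rfloor$, $r=\Delta-m$ and $\mathbb G=\mathbb Z+\Delta\mathbb Z$. A point $(x,y)$ with $0<y<x<1$ is called

- *regular* if $x,y\notin\mathbb G$ and $]y,x[$ meets $\mathbb G$;
- *short* if $]y,x[$ meets neither $r\mathbb Z$ nor $1-r\mathbb Z$;
- *long* if $]y,x[$ meets both $r\mathbb Z$ and $1-r\mathbb Z$.

For irrational $\Delta$, almost every point is regular, the short points have positive measure, and every point with $x-y>r$ is long. For a real functional $\ell$, set
$$\mathcal M_n(\ell)=\inf_{\widehat\ell_n}\ \sup_{\theta\in\Theta,\ k\ge1/B}\mathbf E_\theta\big(\widehat\ell_n-\ell(\theta)\big)^2.$$

**Theorem 2.4.** *Let $s\ge2\Delta+13$ and let $(x,y)$ be regular.*

1. *Both $\mathcal M_n(q(x,y))$ and $\mathcal M_n(k(x,y))$ are $O(n^{-s/(s+\lceil\Delta\rceil+2)})$.*
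2. *If $(x,y)$ is short, both have exactly this order.*
3. *If $(x,y)$ is long, $\mathcal M_n(k(x,y))\asymp n^{-s/(s+\lceil\Delta\rceil+1)}$.*

The upper bounds are proved in Appendix C, and the lower bounds in Appendix D. For comparison, the usual quadratic risk for a directly observed function of two variables is $n^{-s/(s+1)}$.

## 3. A counterexample and some comments

Theorem 2.2 fails at arbitrarily small steps if upward jumps are allowed. Take $b=g=1$, and $k=1$ on the whole square. The generator is $Lf=f'+\int f-f$, with boundary condition $f(1)=\int f$.

The equation $1-e^{-\zeta}=\zeta$ has roots with arbitrarily large imaginary part, by Lemma A.3 with $k=0$ and $g=1$. For such a root,
$$\varphi(x)=\zeta^{-1}+(1-\zeta^{-1})e^{\zeta(x-1)},\qquad\psi(y)=1-e^{-\zeta y}$$
are right and left eigenfunctions of $L$ with eigenvalue $\zeta-1$, and $\int\psi=0$.

Let $\Delta=\pi/\operatorname{Im}\zeta$, let $V$ have kernel $\operatorname{Re}(\varphi(x)\overline{\psi(y)})$, and put $S=I+\varepsilon V$. Since $e^{(\zeta-1)\Delta}$ is real, $S$ commutes with $P_\Delta$. The generator
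$$SLS^{-1}=L+\varepsilon(VL-LV)S^{-1}$$
has the same domain as $L$. It differs from $L$ by a nonzero smooth kernel of size $O(\varepsilon)$ that annihilates constants. For small $\varepsilon$, it thus generates a different PDMP with the same $P_\Delta$.

Our results have the following limits. They are one-dimensional, and the positivity of $g$ excludes the narrowly supported kernel simulated in [1]. The estimators use $s$ and $B$, and we make no claim about their computational cost. At regular points that are neither short nor long, we only show that the rate lies between the two rates of Theorem 2.4. The same holds for $q$ at long points.

## Appendix A. Some properties of the semigroup

Constants are uniform over $\Theta$. They may depend on $s$, $B$, $\Delta$, and later on the point $(x,y)$. Operators act on functions from the left and on densities from the right. We write
$$\langle\nu,f\rangle=\int_0^1\nu f,\qquad\langle j\rangle=1+|j|,\qquad\hat\alpha(\mu)=\int e^{\mu t}\alpha(t)\,dt,$$
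and use the last notation for measures too.

### A.1. Ergodicity and linearization

The generator is
$$\mathcal Lf(x)=f'(x)+\int_0^xk(x,y)\big(f(y)-f(x)\big)dy,$$
with boundary condition $f(1)=\langle g,f\rangle$, see [7]. If $\nu$ is continuous and $\nu(0)=0$, then $u=\nu P_t$ is the continuous solution, along characteristics, of the forward equation $\partial_tu+\partial_yu=u\mathcal B_\theta$, $u(t,0)=0$. Here
$$(u\mathcal B_\theta)(y)=\int_y^1u(x)k(x,y)\,dx-\lambda(y)u(y)+u(1)g(y).$$
The operator $\mathcal B_\theta$ is linear in $\theta$ and has norm at most $3\|\theta\|_\infty$ on $C[0,1]$. For $\dot\theta=(\dot k,\dot g)\in\Theta-\Theta$, define
$$\dot P(\nu,f)=\int_0^\Delta\langle\nu P_t\mathcal B_{\dot\theta},P_{\Delta-t}f\rangle\,dt.$$

**Lemma A.1.** *Let $\dot\theta=\tilde\theta-\theta$ and $\varepsilon=\|\dot\theta\|_\infty$, and let $t$ stay bounded.*

1. *$P_t(x,dy)\le\delta_{x+t}(dy)+C\,dy$ on $[0,1[$, and $\|P_t(x,\cdot)-\tilde P_t(x,\cdot)\|_{TV}\le C\varepsilon$.*
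2. *$P_2(x,dy)\ge cy\,dy$. Hence $(Y_i)$ is uniformly geometrically ergodic. Its invariant density satisfies $cy\le\pi(y)\le C$ and $\|\pi-\tilde\pi\|_1\le C\varepsilon$.*
3. *For $\nu$ as above, $|\langle\nu,(\tilde P-P)f\rangle-\dot P(\nu,f)|\le C\varepsilon^2\|\nu\|_\infty\|f\|_\infty$.*

*Proof.* Spontaneous jumps have rate at most $B$. A forced jump landing at $Z$ is followed by a time at least $1-Z$ without forced jumps. So the mean number of jumps before $t$ is bounded. Decomposing according to the last jump, and using $k,g\le B$, gives the first bound. Coupling the processes until their first different jump gives the second.

Up to time $2$, the law of the path dominates $e^{-2B}$ times its law for $k=0$. In that case the first forced jump occurs at time $1-x$, and the later waiting times are independent, with density at least $1/B$ on $]0,1[$. Sums of one or three waiting times show that forced jumps have intensity at least $c$ on $]1-x,2[$. A jump at time $2-a$ landing at $y-a$, with $0<a<y$, leads to $X_2=y$. This gives the minorization. The rest of 2 follows from Doeblin's theorem and 1.

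Duhamel's formula gives
$$\langle\nu,(\tilde P-P)f\rangle=\int_0^\Delta\langle\nu\tilde P_t\mathcal B_{\dot\theta},P_{\Delta-t}f\rangle\,dt.$$
Gronwall's lemma in the forward equation gives $\|\nu\tilde P_t-\nu P_t\|_\infty\le C\varepsilon\|\nu\|_\infty$. This proves 3. ∎

### A.2. Eigenfunctions and eigenvalues

Let $\mathcal A$ be the set of operators
$$f\mapsto a(x)f(x)+\int_0^xw(x,y)f(y)\,dy$$
whose *multiplier* $a$ and *kernel* $w$ are $C^s$. It is stable under products. By the Neumann series for Volterra operators, it is also stable under inversion when $|a|\ge c$. Both operations preserve bounds on $C^s$ norms.

For $\mu\in\mathbb C$, define $\varphi_\mu$ and $\psi_\mu$ by
$$\mathcal L\varphi_\mu=\mu\varphi_\mu,\quad\varphi_\mu(0)=1,\qquad-\psi_\mu'+\psi_\mu\mathcal B_\theta=\mu\psi_\mu,\quad\psi_\mu(1)=1,$$
with no other boundary condition. Put $\Lambda(x)=\int_0^x\lambda$.

**Lemma A.2.** *There are $W,W_*$, bounded in $\mathcal A$ and independent of $\mu$, such that $\varphi_\mu=We^{\mu\,\cdot}$ and $\psi_\mu=e^{\mu(1-\cdot)}W_*$. Their multipliers are $e^\Lambda$ and $e^{\Lambda(1)-\Lambda}$. The kernel of $W_*$ satisfies $w_*(1,y)=-g(y)$.*

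*Proof.* Divide by these multipliers, and reflect the variable in the second equation. Both equations take the form
$$u'(x)+\int_0^xk_0(x,y)u(y)\,dy+g_0(x)=\mu u(x),\qquad u(0)=1.$$
An integration by parts shows that $u(x)=e^{\mu x}+\int_0^xw(x,t)e^{\mu t}dt$ is the solution as soon as
$$w(x,0)=-g_0(x),\qquad(\partial_x+\partial_t)w(x,t)=-k_0(x,t)-\int_t^xk_0(x,y)w(y,t)\,dy.$$
After integration in the variables $(x-t,t)$, this is a Volterra equation of the second kind in two variables, with $C^s$ data. Successive approximations give a continuous solution. The integral operator maps $C^{l-1}$ into $C^l$ for $l\le s$, so the solution is bounded in $C^s$. ∎

Another integration by parts gives
$$\chi(\mu):=\psi_\mu(0)=\varphi_\mu(1)-\langle g,\varphi_\mu\rangle,\qquad\langle\psi_\mu,\varphi_\zeta\rangle=\frac{\chi(\mu)-\chi(\zeta)}{\mu-\zeta}.\tag{2}$$
If $\chi(\mu)=0$, then $P_t\varphi_\mu=e^{\mu t}\varphi_\mu$ and $\psi_\mu P_t=e^{\mu t}\psi_\mu$. In particular $\operatorname{Re}\mu\le0$. Since $\varphi_0=1$, we have $\chi(0)=0$ and $\pi=\pi(1)\psi_0$. Hence
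$$\pi(y)/y\ \text{ is bounded below, and bounded in }C^1.\tag{3}$$

**Lemma A.3.** *Let $\kappa=g(0)e^{-\Lambda(1)}$. There is a constant $J$ such that the zeros of $\chi$ consist of a bounded number of "low" zeros in a fixed disc, and of simple zeros $\mu_j=\sigma_j+\mathrm i\gamma_j$, $|j|\ge J$, with $\mu_{-j}=\overline{\mu_j}$. As $j\to+\infty$,*
$$e^{\mu_j}=-\frac\kappa{\mu_j}\Big(1+\sum_{l=1}^{s-2}c_l\mu_j^{-l}+O(j^{1-s})\Big),\qquad|\chi'(\mu_j)|\asymp\frac1j,\tag{4}$$
$$\gamma_j=2\pi\big(j+\tfrac14\big)-\frac{\log j}{2\pi j}+O\big(\tfrac1j\big),\qquad e^{-\sigma_j}=\frac{2\pi}\kappa\big(j+\tfrac14\big)+o(1),\tag{5}$$
*with real bounded $c_l$. The $\gamma_j$ are at least $6$ apart. The numbers $z_j=e^{\Delta\mu_j}$ stay at distance at least $c$ from the values of $e^{\Delta\mu}$ at the low zeros, and*
$$|z_i-z_j|\ge c\,\frac{|j|-|i|}{|j|}\,|i|^{-\Delta}\qquad(|i|\le|j|).\tag{6}$$

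*Proof.* By Lemma A.2,
$$\chi(\mu)=e^{\Lambda(1)+\mu}+\int_0^1w_*(1-t,0)e^{\mu t}dt.$$
So $|\chi(\mu)|\ge c|e^\mu|$ for $\operatorname{Re}\mu\ge C_0$. For $\operatorname{Re}\mu\le C_0$ and $|\mu|\ge1$, integrating by parts $s$ times gives
$$e^{-\Lambda(1)}\mu\chi(\mu)=\mu e^\mu(1+\cdots)+\kappa(1+\cdots)+O(|\mu|^{1-s}),\tag{7}$$
where the dots are real polynomials in $1/\mu$ without constant term.

By Rouché's theorem, the large zeros are simple and are in bijection with the nearby roots of $\mu e^\mu=-\kappa$. Formula (7) and Cauchy's estimates give (4). Taking arguments and moduli in (4), and using $\operatorname{Re}(1/\mu_j)=O(j^{-2}\log j)$, gives (5). The separation statements follow from (5) once $J$ is large. Jensen's formula bounds the number of remaining zeros. ∎

We also note that $|\chi(\mu)|\ge c/|\mu|$ on the boundaries of the rectangles
$$-j\le\operatorname{Re}\mu\le C_0,\qquad|\operatorname{Im}\mu|\le2\pi\big(j-\tfrac14\big),\qquad j\ge J.\tag{8}$$
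This follows from (7), because $\mu e^\mu$ has positive real part on the horizontal sides and is small on the left side. For $J$ large, the rectangle with $j=J$ contains exactly the low zeros.

Write $\varphi_j=\varphi_{\mu_j}$ and $\psi_j=\psi_{\mu_j}$ for $|j|\ge J$. Lemma A.2 and one integration by parts give $|\varphi_j(y)|\le C|j|^{-y}$ and $|\psi_j(x)|\le C|j|^{x-1}$. The equation for $\psi_j$ then gives $|\psi_j'(x)|\le C|j|^x$. Since $\psi_j(0)=0$,
$$|\varphi_j(y)|\le C|j|^{-y},\qquad|\psi_j(x)|\le C|j|^x\min(x,1/|j|)\le Cx.\tag{9}$$

### A.3. Spectral expansions

Let $\Omega$ be the monic polynomial whose roots are the low zeros, with multiplicity. Let $\mathcal S$ be the space of rapidly decreasing sequences $u$ with one entry $u_0\in\mathbb C[\mu]/(\Omega)$ and entries $u_j\in\mathbb C$ for $|j|\ge J$. We measure $u_0$ by the coefficients of its reduced representative, and put
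$$|u|_a=\sum_j\langle j\rangle^a|u_j|.$$
An entire function defines a sequence through its remainder modulo $\Omega$ and its values at the $\mu_j$. The remainder is controlled by the supremum of the function on a fixed disc. Multiplication by $\mu$ and by $e^{t\mu}$, $t\in\mathbb R$, acts on $\mathcal S$. We write $z=e^{\Delta\mu}$, so that $|z^lu|_a\le C|u|_{a-l\Delta}$ for each $l\in\mathbb Z$.

Summing over the zeros of $\chi$, set
$$\nu[u]=\sum\operatorname{Res}\frac{u(\mu)\psi_\mu}{\chi(\mu)},\qquad f[u]=\sum\operatorname{Res}\frac{u(\mu)\varphi_\mu}{\chi(\mu)}.$$
By (2), $\nu[u](0)=0$ and $f[u]$ satisfies the boundary condition of the generator. Therefore, for $t\ge0$,
$$\nu[u]P_t=\nu[e^{t\mu}u],\qquad P_tf[u]=f[e^{t\mu}u].$$
Put $\|\nu\|_\star=\sup_x|\nu(x)|/x$. Bounding the low residues by a contour integral, and using (4) and (9), we get for $l\le s$
$$\|\nu[u]\|_{C^l}+\|f[u]\|_{C^l}\le C|u|_{l+1},\qquad\|\nu[u]\|_\star\le C|u|_1.\tag{10}$$

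**Lemma A.4.** *For $\alpha\in C_c^\infty(]0,1[)$, we have $\nu[\hat\alpha]=\alpha W^{-1}$ and $f[\hat\alpha]=W_*^{-1}\alpha(1-\cdot)$.*

*Proof.* The function $\hat\alpha$ decreases faster than any power on $\operatorname{Re}\mu\le C_0$. Using the rectangles (8), $\nu[\hat\alpha]$ is the integral of $\hat\alpha\psi_\mu/(2\pi\mathrm i\chi)$ along $\operatorname{Re}\mu=C_0$. For $\operatorname{Re}\zeta<C_0$, (2) gives
$$\langle\nu[\hat\alpha],\varphi_\zeta\rangle=\frac1{2\pi\mathrm i}\int\frac{\hat\alpha(\mu)}{\mu-\zeta}\Big(1-\frac{\chi(\zeta)}{\chi(\mu)}\Big)d\mu=\hat\alpha(\zeta).$$
Here the contour is closed to the left for the first term. It is closed to the right for the second, where $\hat\alpha/\chi$ is holomorphic and decreases rapidly. Uniqueness of Laplace transforms gives $\nu[\hat\alpha]W=\alpha$. The second identity follows in the same way by pairing with $\psi_\zeta$. ∎

## Appendix B. Identification and uniform estimation

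### B.1. Proof of Theorem 2.2

In this proof we return to the original variables. The eigenvalues $\mu_j$ are those of Lemma A.3 divided by $D$. The map $\mu\mapsto\varphi_\mu(x)$ is the Laplace transform of a measure on $[0,\vartheta(x)]$ whose only atom is at $\vartheta(x)$. Tildes refer to the second process.

*Step 1: eigenfunctions of $P$.* Let $f$ be continuous with $Pf=\zeta f$ almost everywhere, where $\zeta\ne0$ is small. Then $\langle\nu[(z-\zeta)u],f\rangle=0$ for all $u\in\mathcal S$. By Lemma A.3, $z-\zeta$ is invertible on every entry except at most two, with indices $\pm i$. There is at most one exception if $\zeta$ is not real.

By (2), $\langle\nu[u],\varphi_i\rangle=u_i$. After subtracting from $f$ a combination of the exceptional $\varphi_{\pm i}$, we thus obtain a function annihilated by every $\nu[u]$. It vanishes by Lemma A.4.

Consequently, for large $|j|$, $\tilde\varphi_j$ is a combination of some $\varphi_i$ and $\varphi_{-i}$ with $|z_i|=|\tilde z_j|$. It equals one of them if $\tilde z_j$ is not real.

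*Step 2: the eigenvalue is read at the origin.* The jump part of $\mathcal L\varphi_\mu(x)$ is $O(x^2)$. Hence
$$\varphi_\mu(0)=1,\qquad b(0)\varphi_\mu'(0)=\mu,\qquad b(0)(b\varphi_\mu')'(0)=\mu^2.\tag{11}$$
Infinitely many $\tilde z_j$ are not real. Otherwise the increments of $\operatorname{Im}\tilde\mu_j$ would converge within $(\pi/\Delta)\mathbb Z$, and would eventually be constant. This contradicts the logarithmic term in (5).

For one such large $j$, we have $\tilde\varphi_j=\varphi_i$, so $\tilde\mu_j/\tilde b(0)=\mu_i/b(0)$. The two eigenvalues have the same nonzero real part. Hence $b(0)=\tilde b(0)$ and $\tilde\mu_j=\mu_i$. The last identity in (11) then gives $b'(0)=\tilde b'(0)$.

The three linear forms in (11) are therefore the same for both processes. For any large $|j|$, apply them to $\tilde\varphi_j=c_+\varphi_i+c_-\varphi_{-i}$. This gives
$$(1,\tilde\mu_j,\tilde\mu_j^2)=c_+(1,\mu_i,\mu_i^2)+c_-(1,\mu_{-i},\mu_{-i}^2).$$
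By Vandermonde's determinant, $\tilde\mu_j$ is one of $\mu_{\pm i}$, and the other coefficient vanishes. Thus $\varphi_\mu=\tilde\varphi_\mu$ at $\mu=\tilde\mu_j$, for all large $|j|$.

*Step 3: $b$ and $k$.* We may assume $\tilde D\ge D$. For $x<1$, the function $\mu\mapsto\varphi_\mu(x)-\tilde\varphi_\mu(x)$ is the transform of a measure on $[0,\tau]$ with $\tau<\tilde D$. If it were not identically zero, Jensen's formula would give
$$\int_1^R\frac{\mathcal N(t)}t\,dt\le\frac{\tau R}\pi+O(\log R),$$
where $\mathcal N(t)$ counts its zeros of modulus at most $t$. But Step 2 gives $\mathcal N(t)\ge(\tilde D/\pi+o(1))t$. So $\varphi_\mu=\tilde\varphi_\mu$ for all $\mu$.

Comparing atoms gives $\vartheta=\tilde\vartheta$, that is, $b=\tilde b$. The $\varphi_\mu$ span a dense subspace of $C[0,1]$ by Lemma A.2. Subtracting their two defining equations therefore gives $k=\tilde k$.

*Step 4: $g$.* We may now normalize the common flow. A process started from the density $\tilde g$ almost surely does not jump at time $\Delta$. So $\tilde Pf(x)\to\langle\tilde g,\tilde Pf\rangle$ as $x\uparrow1$, for continuous $f$, and likewise without tildes. Hence $\langle g-\tilde g,Pf\rangle=0$. Take $f=f[z^{-1}\hat\alpha]$. By Lemma A.4, the functions $Pf=f[\hat\alpha]$ are dense in $L^2$. So $g=\tilde g$. ∎

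### B.2. Stability

Fix $\theta\in\Theta$ and $\dot\theta\in\Theta-\Theta$. For $u,v\in\mathcal S$, put
$$\mathcal H(u,v)=\langle\nu[u]\mathcal B_{\dot\theta},f[v]\rangle,\qquad\mathcal D(u,v)=\dot P(\nu[u],f[v])=\int_0^\Delta\mathcal H(e^{t\mu}u,e^{(\Delta-t)\mu}v)\,dt.$$
The form $\mathcal H$ encodes the unknown and $\mathcal D$ encodes the data. Differentiating the integrand gives
$$\mathcal H(zu,v)-\mathcal H(u,zv)=\mathcal D(\mu u,v)-\mathcal D(u,\mu v).\tag{12}$$

Let $H\in\mathcal A$ have kernel $\dot k$ and multiplier $-\dot\lambda$, where $\dot\lambda(x)=\int_0^x\dot k(x,y)dy$. Let $\Gamma=W^{-1}HW_*^{-1}$. It is bounded in $\mathcal A$, with multiplier $-e^{-\Lambda(1)}\dot\lambda$. For $\alpha,\beta\in C_c^\infty(]0,1[)$, Lemma A.4 gives $\nu[\hat\alpha](1)=0$ and
$$\mathcal H(\hat\alpha,\hat\beta)=\langle\alpha,\Gamma\beta(1-\cdot)\rangle.\tag{13}$$
Since $\Gamma$ is lower triangular, the absence of upward jumps takes the form
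$$\mathcal H(\hat\alpha,\hat\beta)=0\quad\text{if}\quad\max\operatorname{supp}\alpha+\max\operatorname{supp}\beta<1.\tag{14}$$

**Proposition B.1.** *Suppose that $|\mathcal D(u,v)|\le\eta|u|_3|v|_3$ on $\mathcal S$. With $A=4+\Delta/2$,*
$$|\mathcal H(u,v)|\le C\eta|u|_A|v|_A,\qquad\|\dot\theta\|_\infty\le C\eta^{s/(s+\Delta+10)}.$$

*Proof.* Let $h_{ij}$ be the entries of $\mathcal H$. They are vectors or matrices when an index is $0$. We first show that $|h_{ij}|\le C\eta\langle i\rangle^A\langle j\rangle^A$.

*Entries with $|i|\ne|j|$.* For $J\le|i|<|j|$, (12) and (6) give
$$|h_{ij}|\le C|j|\,|i|^{\Delta+1}\cdot\eta|i|^3|j|^3\le C\eta|ij|^A.$$
On $\mathbb C[\mu]/(\Omega)$, multiplication by $z-z_j$ is a bounded matrix of bounded size, whose determinant is bounded away from zero. So (12) gives $|h_{0j}|\le C\eta|j|^4$. The case $|i|>|j|$ is symmetric.

*Diagonal entries.* For $j\ne0$, the entry $(j,j)$ of $\mathcal D$ is $\Delta z_jh_{jj}$. Hence $|h_{jj}|\le C\eta|j|^{6+\Delta}$.

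*Conjugate entries.* Here $z_j=z_{-j}$ is possible, so we use (14) in place of (12). Ingham's inequality [17] states that, for real frequencies at least $\gamma$ apart and $T>\pi/\gamma$,
$$\int_{-T}^T\Big|\sum c_ie^{\mathrm i\gamma_it}\Big|^2dt\ge c(\gamma,T)\sum|c_i|^2.$$
It provides functions $\omega_j$, bounded in $L^2(-0.6,0.6)$, with $\int\omega_j(t)e^{\mathrm i\gamma_it}dt=\mathbf 1_{i=j}$. Fix $a\in C_c^\infty(]0.4,0.5[)$ with integral $1$, and set
$$u^t(\mu)=\frac{\Omega(\mu)}{\Omega(\mu_j)}\,e^{t\mu/2}\,\hat a(\mu-\mu_j),\qquad v^t(\mu)=e^{-t\mu/2}\,\hat a(\mu-\mu_{-j}).$$
These are transforms of functions supported in $]0.4,0.5[+t/2$ and $]0.4,0.5[-t/2$. By (14),
$$\int\omega_j(t)\,\mathcal H(u^t,v^t)\,dt=0.$$
Expand this identity in the entries $h_{il}$. The factor $\Omega$ removes the row $i=0$. The coefficient of $h_{i,-i}$ is $\mathbf 1_{i=j}$. All other entries have already been bounded.

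Their coefficients are $O(\langle i-j\rangle^{-M}\langle l+j\rangle^{-M})$ for every $M$. Indeed, $\hat a$ decreases rapidly in the imaginary direction, while $e^{|\sigma_i-\sigma_j|}$ and $|\Omega(\mu_i)/\Omega(\mu_j)|$ are bounded by fixed powers of $\langle i-j\rangle$, up to constants, and likewise for $l$ and $-j$. Hence $|h_{j,-j}|\le C\eta|j|^{2A}$.

*The low entry.* Fix $\alpha\in C_c^\infty(]0,1/2[)$ with $|\hat\alpha|\ge1/2$ on the disc containing the low zeros. Multiplication by $\hat\alpha$ has a bounded inverse on $\mathbb C[\mu]/(\Omega)$. By (14), $\mathcal H(\mu^l\hat\alpha,\mu^{l'}\hat\alpha)=0$ for $l,l'<\deg\Omega$. These equations express $h_{00}$ through the other entries, and give $|h_{00}|\le C\eta$. The first assertion follows.

For the second, take a point of $\mathbb T$ and a large $N$. Choose a square of side $1/N$ in the interior of $\mathbb T$, within distance $C/N$ of the point. Choose $\alpha,\beta$ of the form $Na(N(\cdot-t))$, with profiles $a$ bounded in $C^\infty$, such that $\alpha\otimes\beta(1-\cdot)$ is supported by the square and reproduces at the point the polynomials of degree less than $s$.

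Then $|\hat\alpha|_A+|\hat\beta|_A\le CN^{A+1}$. By (13), the kernel of $\Gamma$ is uniformly bounded by $C(N^{-s}+N^{\Delta+10}\eta)$. The same bound follows for the multiplier, by taking for $\beta(1-\cdot)$ a cut-off at scale $1/N$ equal to $1$ on $\operatorname{supp}\alpha$. Since $H=W\Gamma W_*$, it holds for $\dot k$.

Finally, $u=\chi(\mu)/\mu$ satisfies $|u|_A\le C$ and $\nu[u]=\psi_0$. So
$$\mathcal H(u,\hat\beta)=\langle(\psi_0H+\dot g)W_*^{-1},\beta(1-\cdot)\rangle,$$
and the same bound holds for $\dot g$. It remains to optimize in $N$. ∎

**Proof of the upper bounds in Theorem 2.3.** Put $d=\|F_\theta-F_{\tilde\theta}\|_\infty$, $\dot\theta=\tilde\theta-\theta$ and $\varepsilon=\|\dot\theta\|_\infty$. For $\nu=\nu[u]$ and $f=f[v]$, consider
$$\frac{\nu(Y_0)}{\tilde\pi(Y_0)}\big(f(Y_1)-Pf(Y_0)\big).$$
Its stationary mean is $0$ under $\theta$ and $\langle\nu,(\tilde P-P)f\rangle$ under $\tilde\theta$. Integration by parts, (3) and (10) bound the difference of these means by $Cd|u|_3|v|_3$. By Lemma A.1, Proposition B.1 applies with $\eta=C(d+\varepsilon^2)$. Thus
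$$\varepsilon\le C(d+\varepsilon^2)^{s/(s+\Delta+10)}.$$
The exponent exceeds $1/2$, so (1) holds when $\varepsilon$ is below some $\varepsilon_0>0$.

The uniform closure of $\Theta$ is compact and contained in $\Theta_3(B)$. On it, $\theta\mapsto F_\theta$ is continuous by Lemma A.1 and injective by Theorem 2.2. So $d\ge c$ whenever $\varepsilon\ge\varepsilon_0$. This completes the proof of (1).

Let $F_n$ be the empirical distribution function of the pairs $(Y_i,Y_{i+1})$. Let $\theta_n^\circ$ minimize $\|F_n-F_\theta\|_\infty$ over a finite $1/n$-net of $\Theta$. The chain of pairs satisfies Doeblin's condition uniformly. Hoeffding's inequality for such chains [12] gives, at each point,
$$\mathbf P(|F_n-F_\theta|>t+C/n)\le2e^{-cnt^2}.$$
Since $F_\theta$ is Lipschitz, a union bound on a grid of mesh $1/n$ gives $\mathbf E\|F_n-F_\theta\|_\infty^4\le C(\log n/n)^2$. By (1),
$$\mathbf E_\theta\|\theta_n^\circ-\theta\|_\infty^4\le C(\log n/n)^{2s/(s+\Delta+10)}.\tag{15}$$
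This implies the stated risk bound. ∎

## Appendix C. Estimation of $k$, $\lambda$ and $q$ at a point

For a finite sum $R=\sum\nu_l\otimes f_l$ of products of continuous functions, let $\|R\|_\wedge$ be the infimum of $\sum\|\nu_l\|_\star\|f_l\|_\infty$ over its representations. Let
$$\|R\|^2=\iint|R(x,y)|^2\,\frac{dx\,dy}x+\int_0^{(1-\Delta)_+}|R(x,x+\Delta)|^2\,\frac{dx}x.$$
The last integral accounts for transitions without a jump. Extend $\dot P$ linearly to such sums. For $N$ a large power of $2$, put
$$\mathcal R_N=\{R:\|R\|\le1,\ \|R\|_\wedge\le N\},\qquad\eta=\sup_{R\in\mathcal R_N}|\dot P(R)|.$$
Then
$$|\dot P(R)|\le\eta\max(\|R\|,\|R\|_\wedge/N),\tag{16}$$
and this extends to series converging absolutely for $\|\cdot\|_\wedge$. By (10), Proposition B.1 applies with $C\eta$ in place of $\eta$.

Throughout, $K\in C_c^\infty(]-1,1[)$ satisfies $\hat K(\mu)=1+O(\mu^M)$. The integer $M$ is fixed, and large enough for the finitely many uses below.

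### C.1. Some properties of wave packets

Let $t\in]0,1[$ and $1\le L\le N$. A *packet of scale $L$ at $t$* is a sequence
$$u=\hat\alpha+\varrho,\qquad\alpha=La(L(\cdot-t)),\qquad|\varrho|_{s-3}\le C,$$
where the profile $a$ is supported by $[-2,2]$ and bounded in $C^\infty$. When $L$ is below any prescribed constant, we may and do take $\alpha=0$. So $\alpha$ is supported as close to $t$ as needed.

**Lemma C.1.** *Let $\omega=c_0\delta_t+w\mathbf 1_{[0,t]}$, where $c_0$ is bounded and $w$ is bounded in $C^s$ and vanishes near $0$. Let $\tau\in\mathbb R$ with $t+\tau\notin\mathbb Z$, and let $p=\lfloor t+\tau\rfloor$. Let $\Psi$ be the transform of a profile, vanishing at $0$ to order at least $|p|+s$. Then*
$$L^pe^{\tau\mu}\Psi(\mu/L)\hat\omega(\mu)$$
*is a packet of scale $L$ at $t+\tau-p$, and so is its product with $\mu/L$. The new profile has lost at most $|p|+s$ vanishing moments, and $|\varrho|_{s-3-l}\le CL^{-l}$ for $0\le l\le s-3$.*

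*Proof.* Integrate by parts $s$ times in $\hat\omega$, and apply (4) to $e^{p\mu_j}$. Since $|e^{\tau\mu_j}|\le C|j|^{1-p}$, we get
$$e^{\tau\mu_j}\hat\omega(\mu_j)=e^{(t+\tau-p)\mu_j}\sum_{i=0}^{s-2}c_i'\mu_j^{-p-i}+O(|j|^{1-p-s}).$$
Take
$$\hat\alpha(\mu)=e^{(t+\tau-p)\mu}\sum_{i=0}^{s-2}c_i'L^{-i}(\mu/L)^{-p-i}\Psi(\mu/L).$$
Each $\mu^{-p-i}\Psi(\mu)$ is the transform of a profile, because of the vanishing moments. By (5), $|\Psi(\mu_j/L)|\le C(|j|/L)^{p+l}$. So $|\varrho_j|\le CL^{-l}|j|^{l+1-s}$, while $|\varrho_0|\le CL^{-s}$. For the product with $\mu/L$, replace $\Psi$ by $\mu\Psi$. ∎

By Lemma A.4 and (10), a packet $u$ of scale $L$ at $t$ satisfies
$$|\nu[u](x)|\le Cx\big(1+L\mathbf 1_{|x-t|\le2/L}\big),\qquad|f[u](y)|\le C\big(1+L\mathbf 1_{|1-y-t|\le2/L}\big).$$
Let $v$ be a packet of scale $L'$ at $t'$, with $t+\Delta\ne1-t'$, and let $\varrho\in\mathcal S$. Then (16) gives
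$$|\mathcal D(u,v)|\le C\eta\sqrt{LL'},\qquad|\mathcal D(u,\varrho)|+|\mathcal D(\varrho,u)|\le C\eta\sqrt L\,|\varrho|_1.\tag{17}$$

**Lemma C.2.** *Let $u,v$ be packets of scales $L,L'$ at $t,t'\notin\mathbb G$, whose profiles have sufficiently many vanishing moments. If $t+t'<1$, then $|\mathcal H(u,v)|\le C\eta\max(L,L')^{3/2}$.*

*Proof.* Write $u=\hat\alpha+\varrho$ and $v=\hat\beta+\varrho'$. By (14), $\mathcal H(\hat\alpha,\hat\beta)=0$. By Proposition B.1, $|\mathcal H(\varrho,\varrho')|\le C\eta$.

Let $l$ be the least integer with $l\Delta\ge A+2$. Then $A+l\Delta\le2\Delta+10\le s-3$. Since $\hat\alpha$ is bounded on the spectrum, $|z^l\hat\alpha|_A\le C$. Also $|z^{-l}\varrho'|_A\le C$. Hence
$$|\mathcal H(z^l\hat\alpha,z^{-l}\varrho')|\le C\eta.$$
By (12), this quantity differs from $\mathcal H(\hat\alpha,\varrho')$ by
$$\sum_{0\le j<l}\Big(\mathcal D(\mu z^j\hat\alpha,z^{-j-1}\varrho')-\mathcal D(z^j\hat\alpha,\mu z^{-j-1}\varrho')\Big).$$
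Lemma C.1, with $\omega=\delta_t$ and $p\ge0$, together with (17), bounds this sum by $C\eta L^{3/2}$. The term $\mathcal H(\varrho,\hat\beta)$ is symmetric. ∎

### C.2. Two inequalities

**Proposition C.3.** *At a regular point,*
$$|\dot k(x,y)|\le C(N^{-s}+N^{m^*+2}\eta),$$
*where $m^*=m$ if the point is long and $m^*=m+1$ otherwise.*

*Proof. Step 1: localization.* Let $\omega_1$ be the row $W(x,\cdot)$, a measure on $[0,x]$. Let $\omega_2$ be the image of the column $W_*(\cdot,y)$ under $t\mapsto1-t$, a measure on $[0,1-y]$. The kernel of $H=W\Gamma W_*$ at $(x,y)$ involves this row and this column only on $[y,x]$. We may therefore cut off $\omega_1$ and $\omega_2$ smoothly near $0$. They then have the form required in Lemma C.1.

Let $T_1,T_2\in\mathcal A$ be the convolution operators having the truncated row at $x$ and the truncated column at $y$, respectively. The kernel of $T_1\Gamma T_2$ is bounded in $C^s$ and equals $\dot k(x,y)$ at $(x,y)$. Smooth it in each variable by $K$ at scale $1/N$. By (13),
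$$\dot k(x,y)=\mathcal H\big(\hat K(\mu/N)\hat\omega_1,\hat K(\mu/N)\hat\omega_2\big)+O(N^{-s}).$$
Write $\hat K(\mu/N)=\sum_L\Psi_L$ over $L=1,2,4,\dots,N$, with $\Psi_1=\hat K$ and $\Psi_L=\hat K(\mu/L)-\hat K(2\mu/L)$ for $L\ge2$. For $u=\Psi_L\hat\omega_1$ and $v=\Psi_{L'}\hat\omega_2$, it suffices to show that
$$|\mathcal H(u,v)|\le C\eta\max(L,L')^{m^*+1}\sqrt{LL'},\tag{18}$$
since these bounds sum to $C\eta N^{m^*+2}$.

*Step 2: rotation.* For $j\in\mathbb Z$, put
$$p_j=\lfloor x+j\Delta\rfloor,\qquad p_j'=\lfloor y+j\Delta\rfloor,\qquad x_j=x+j\Delta-p_j,\qquad y_j=y+j\Delta-p_j',$$
$$m_j=p'_{j+1}-p_j=m+\lfloor y+(j+1)r\rfloor-\lfloor x+jr\rfloor\le m+1.\tag{19}$$
By Lemma C.1, $L^{p_j}z^ju$ is a packet at $x_j$, and $(L')^{-p_j'}z^{-j}v$ is a packet at $1-y_j$. At scale $1$ this is immediate from the definition.

Put $G_j=\mathcal H(z^ju,z^{-j}v)$. Since $x_j+\Delta-y_{j+1}=x-y+m_j\ne0$, (12) and (17) give
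$$|G_{j+1}-G_j|\le C\eta\max(L,L')\sqrt{LL'}\;L^{-p_j}(L')^{p'_{j+1}}.\tag{20}$$
Call $j$ an *exit* if $x_j<y_j$, or equivalently $p_j=p'_j+1$. At an exit, Lemma C.2 gives
$$|G_j|\le C\eta\max(L,L')^{3/2}L^{-p_j}(L')^{p'_j}.\tag{21}$$

An index $j$ is an exit exactly when $]y,x[$ meets $\mathbb Z-j\Delta$. Regularity therefore provides exits $j_-<0<j_+$, by density for irrational $\Delta$ and by periodicity otherwise. At a long point, choose them with $1-j_+r$ and $-j_-r$ in $]y,x[$. Then $y+(j+1)r<1$ and $x+jr>0$ for $j_-\le j<j_+$. So in all cases $m_j\le m^*$ on this range.

*Step 3: choice of direction.* If $L'\le L$, sum (20) over $0\le j<j_+$. There $p'_{j+1}\ge0$, so $L^{-p_j}(L')^{p'_{j+1}}\le L^{m^*}$.

If $L<L'$, sum (20) over $j_-\le j<0$. There $p_j\le0$, so the same factor is at most $(L')^{m^*}$.

In both cases the last term is at most $C\eta\max(L,L')^{1/2}$, by (21). This proves (18). ∎

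**Proposition C.4.** *For $0<x<1$, $|\dot\lambda(x)|\le C(N^{-s}+N^{\Delta+2}\eta)$.*

*Proof.* Let $\zeta$ be a smooth cut-off equal to $1$ near $0$. Set
$$\Xi(t,t')=\big(\partial_t\partial_{t'}(\partial_t+\partial_{t'})\big)^M\Big[\frac{K(t)\,(t+t')^{3M}\zeta(t+t')}{2^M(3M)!}\Big].$$
Then $\Xi(t,-t)=K(t)$. By integration by parts, the moments of $\Xi$ of degree less than $3M$ on the half-plane $t+t'>0$ vanish.

By density, (13) extends to test functions in $C_c^\infty(]0,1[^2)$. Apply it to $N\Xi(N(t-x),N(t'-1+x))$. Taylor's formula gives
$$-e^{-\Lambda(1)}\dot\lambda(x)+O(N^{-s})=\frac1N\sum_{i,j}h_{ij}\,e^{x\mu_i+(1-x)\mu_j}\,\hat\Xi(\mu_i/N,\mu_j/N),$$
where an index $0$ stands for reduction modulo $\Omega$.

The transform $\hat\Xi(\mu,\mu')$ contains the factor $(\mu\mu'(\mu+\mu'))^M$, and $|\mu_j+\mu_{-j}|\le C\log|j|$. By Proposition B.1, the terms with $i=0$, $j=0$ or $i=-j$ therefore sum to $O(\eta)$ when $M$ is large.

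For the other terms,
$$h_{ij}=\tau_{ij}\frac{\dot P(\psi_i,\varphi_j)}{\chi'(\mu_i)\chi'(\mu_j)},\qquad\tau_{ij}=\frac{\mu_i-\mu_j}{z_i-z_j},\qquad\tau_{jj}=\frac1{\Delta z_j}.$$
Put $l=\max(|i|,|j|)$. We claim that $|\tau_{ij}||\mu_i+\mu_j|^2\le Cl^{\Delta+3}$. If $i$ and $j$ have the same sign, (6) gives $|\tau_{ij}|\le Cl^{\Delta+1}$. Otherwise it gives $|\tau_{ij}|\le Cl^{\Delta+2}/|i+j|$, and
$$|\mu_i+\mu_j|^2\le C(|i+j|^2+\log^2l)\le Cl|i+j|.$$
The remaining sum is thus $\dot P(R)$, where
$$R=\sum c_{ij}\,\psi_i\otimes\varphi_j,\qquad|c_{ij}|\le CN^{\Delta+1}(1+l/N)^{-3}.$$
By (9), $\|R\|_\wedge\le CN^{\Delta+3}$. Since $\sum|c_{ij}|^2\le CN^{2\Delta+4}$, it is enough, by (16), to prove $\|R\|^2\le C\sum|c_{ij}|^2$.

Carleson's theorem [11] states that the Hardy space $H^2$ of a half-plane embeds in $L^2$ of any measure that gives mass $O(h)$ to each square of side $h$ resting on the boundary. It applies to $\sum\delta_{\mu_j}$ in $\{\operatorname{Re}\mu<1\}$. By duality, $(e^{\mu_jt})$ is a Bessel sequence in $L^2(0,1)$, meaning that $\|\sum c_je^{\mu_jt}\|_2^2\le C\sum|c_j|^2$. By Lemma A.2, so are $(\varphi_j)$ and $(\psi_j)$.

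Moreover, for fixed $\epsilon>0$, (9) gives
$$\sum_i|\psi_i(x)|^2\le Cx\quad\big(x\le\tfrac12-\epsilon\big),\qquad\sum_j|\varphi_j(y)|^2\le C\quad\big(y\ge\tfrac12+\epsilon\big).$$
Hence $(\psi_i/\sqrt x)$ is Bessel too, which bounds the double integral in $\|R\|^2$. Split the single integral at $x=(1-\Delta)/2$. On the left, use Cauchy–Schwarz in $i$ and the Bessel inequality in $j$. On the right, do the opposite. ∎

### C.3. Proof of the upper bounds in Theorem 2.4

Let $\ell(\theta)$ be $k(x,y)$ or $\lambda(x)$. Both are linear in $\theta$. We have shown that
$$|\ell(\dot\theta)|\le C_1(N^{-s}+N^a\eta),$$
with $a=m^*+2$ and $a=\Delta+2$ respectively. By continuity, this extends to the uniform closure of $\Theta-\Theta$, which is compact, convex and symmetric.

Fan's theorem [9] allows infimum and maximum to be exchanged for a bi-affine function on two convex sets, when it is continuous in the maximized variable and that variable ranges over a compact set. Apply it to $\ell(\dot\theta)-C_1N^a\operatorname{Re}\dot P(R)$. For each base point we obtain one $R\in\mathcal R_N$ such that
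$$\big|\ell(\dot\theta)-C_1N^a\operatorname{Re}\dot P(R)\big|\le2C_1N^{-s}\quad\text{for all }\dot\theta\in\Theta-\Theta.\tag{22}$$

Let $n_0=\lfloor n/2\rfloor$, and let $\theta^\circ=\theta^\circ_{n_0}$ be the estimator in (15). It takes finitely many values. Let $P^\circ$, $\pi^\circ$ and $R$ correspond to this base point. Our estimator is
$$\widehat\ell_n=\ell(\theta^\circ)+\frac{C_1N^a}{n-n_0}\sum_{i=n_0}^{n-1}\xi_i,\qquad\xi_i=\operatorname{Re}\frac{R(Y_i,Y_{i+1})-\int R(Y_i,y')P^\circ(Y_i,dy')}{\pi^\circ(Y_i)}.$$

Condition on $Y_0,\dots,Y_{n_0}$. Put $\dot\theta=\theta-\theta^\circ$, $\varepsilon=\|\dot\theta\|_\infty$ and $\rho(Y_i)=\mathbf E[\xi_i\mid Y_i]$. Lemma A.1 and (3) give $\|\rho\|_\infty\le CN\varepsilon$ and
$$\langle\pi,\rho\rangle=\langle\pi^\circ,\rho\rangle+O(N\varepsilon^2)=\operatorname{Re}\dot P(R)+O(N\varepsilon^2).$$
By uniform ergodicity, the average of the $\rho(Y_i)$ differs from $\langle\pi,\rho\rangle$ by $O(N\varepsilon/\sqrt n)$ in $L^2$.

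The variables $\xi_i-\rho(Y_i)$ are martingale increments. Their conditional variance is a function of $Y_i$ bounded by $CN^2$. By Lemma A.1 and (3), its $\pi$-mean is at most $C\|R\|^2\le C$. So their sum has variance at most $C(n+N^2)$. Combining these bounds with (22),
$$\mathbf E\big(\widehat\ell_n-\ell(\theta)\big)^2\le CN^{-2s}+CN^{2a}\Big(\frac1n+\frac{N^2}{n^2}+N^2\,\mathbf E\varepsilon^4\Big).$$

Take $N\asymp n^{1/(2s+2a)}$, so that $N^2\le Cn^{1/s}$. Since $s\ge2\Delta+13$, the exponent in (15) is at least $1+3/(2s)$. The bracket is therefore $O(1/n)$, and the risk is $O(n^{-s/(s+a)})$.

A regular point exists only when $\Delta\notin\mathbb Z$, so $m+1=\lceil\Delta\rceil$. This gives both bounds for $k(x,y)$. For $q(x,y)$, take $\widehat q_n=\widehat k_n/\max(\widehat\lambda_n,x/B)$ and use $\Delta\le\lceil\Delta\rceil$. ∎

## Appendix D. Lower bounds

**Proposition D.1.** *Let $0<y<x<1$ with $x,y\notin\mathbb G$, and let $s\ge m+3$. Put $m_*=m+1$ if $r>0$ and the point is short, and $m_*=m$ otherwise. Then $\mathcal M_n(k(x,y))$ and $\mathcal M_n(q(x,y))$ are at least $c\,n^{-s/(s+m_*+2)}$.*

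*Proof.* We perturb $\theta_0=(1,1)$. This parameter is $C^\infty$, so Appendix A and Lemma C.1 apply to it with any order of smoothness. Call a quantity *negligible* if it is $O(N^{-A'})$, where $A'$ is a large fixed number. The order of smoothness and the number of vanishing moments are chosen accordingly.

*Step 1: an orbit segment.* In the notation of (19), there are $j_1\le0\le j_2$ such that $[j_1,j_2]$ contains no exit and
$$m_{j_1-1}\ge m_*,\qquad m_{j_2}\ge m_*.$$
If $m_*=m$, take $j_1=j_2=0$. Otherwise take the least $j_1$ with $y+j_1r>0$ and the largest $j_2$ with $x+j_2r<1$. Shortness then gives $x+(j_1-1)r<0$ and $y+(j_2+1)r>1$, as required.

*Step 2: the perturbation.* Choose real profiles $a_1,a_2$ with many vanishing moments, such that $a_1(0)=0$ and $a_1'(0)=a_2(0)=1$. Put
$$u=e^{y\mu}\hat a_1(\mu/N),\qquad v=e^{(1-x)\mu}\hat a_2(\mu/N),\qquad\nu_j=\nu[z^ju],\qquad f_j=f[z^{-j}v].$$
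By Lemmas C.1 and A.4, the functions $N^{p_j'}\nu_j$ and $N^{-p_j}f_j$ have $C^l$ norms $O(N^{1+l})$ for $l\le s$. The kernels of $W^{-1}$ and $W_*^{-1}$ are smooth, so the vanishing moments make these functions negligible outside the $2/N$-neighbourhoods of $y_j$ and $x_j$ respectively. They also make $\int\nu_j$ negligible. The same holds when $u$ or $v$ is multiplied by $\mu/N$.

Define the real kernel
$$h=\sum_{j=j_1}^{j_2}\Big(f[\mu z^{-j}v]\otimes\nu_j-f_j\otimes\nu[\mu z^ju]\Big).$$
On this range $p_j=p_j'$ and $y_j<x_j$, and the $x_j$ are distinct. So $\|h\|_{C^l}\le CN^{3+l}$, and $h$ is negligible outside $\mathbb T$. By Lemma A.4 and the choice of profiles, $|h(x,y)|\ge cN^3$.

Let $\dot k=\delta N^{-s-3}h$ on $\mathbb T$, and let $\theta_1=(1+\dot k,1)$. For a small fixed $\delta$, this parameter is admissible. Moreover $\|\dot k\|_\infty\le CN^{-s}$, and $\dot\lambda$ is negligible. Hence the values of $k(x,y)$ under $\theta_0$ and $\theta_1$ differ by at least $cN^{-s}$, and so do those of $q(x,y)$.

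Since $P_thP_{\Delta-t}$ is the derivative in $t$ of $\sum_jP_tf_j\otimes\nu_jP_{\Delta-t}$, the effect of $h$ on the sampled chain telescopes:
$$\int_0^\Delta P_thP_{\Delta-t}\,dt=E_{j_1-1}-E_{j_2},\qquad E_j=f_j\otimes\nu_{j+1}.\tag{23}$$
Both terms have $L^2$ norm $O(N^{1-m_*})$. They are negligible outside the set $U$ formed by two squares of side $4/N$, centred at the corresponding points $(x_j,y_{j+1})$.

*Step 3: the transition density is bounded below on $U$.* The centres satisfy $0<y_{j+1}<x_j+\Delta$, because $m_j\ge0$. So $U$ avoids the line that carries the singular part of $P$. Counting only the paths whose last jump is spontaneous, the density of $P(x',\cdot)$ at $y'$ is at least
$$e^{-\Delta}\int_{t_0}^\Delta\mathbf P_{x'}(X_t>y'-\Delta+t)\,dt,\qquad t_0=(\Delta-y')_+.$$
For $(x',y')\in U$, the integrand is at least $1/2$ on an interval $[t_0,t_0+c]$. If $t_0=0$, this holds because with high probability no jump has yet occurred. If $t_0>0$, the level $y'-\Delta+t$ is at most $c$, and Lemma A.1 applies.

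*Step 4: the divergence.* The likelihood ratio of $\theta_1$ to $\theta_0$ for the path on $[0,\Delta]$ is
$$Z=\exp\Big(-\int_0^\Delta\dot\lambda(X_t)\,dt\Big)\prod\big(1+\dot k(X_{t-},X_t)\big),$$
where the product runs over the spontaneous jumps. Their number is dominated by a Poisson variable. Let
$$S=\sum\dot k(X_{t-},X_t)-\int_0^\Delta\dot\lambda(X_t)\,dt.$$
Uniformly in the starting point, $\|S\|_3\le CN^{-s}$ and $\|Z-1-S\|_2\le CN^{-2s}$. Differentiating Duhamel's formula in $\delta$ gives
$$\mathbf E_{x'}[Sf(X_\Delta)]=\int_0^\Delta P_tHP_{\Delta-t}f(x')\,dt.$$

Put $\bar S(x',y')=\mathbf E_{x'}[S\mid X_\Delta=y']$, and compute norms under $dx'P(x',dy')$. By (23) and Step 3, $\bar S=S_1+S_2$, where $S_1$ is bounded and supported by $U$, with
$$\|S_1\|_2\le CN^{-s-m_*-2},$$
and $\|S_2\|_1$ is negligible. Since $\|S_2\|_3\le C$, interpolation gives $\|S_2\|_2\le CN^{-A'/4}$.

The chi-square divergence between the two one-step laws from $x'$ is $\mathbf E_{x'}(\mathbf E_{x'}[Z\mid X_\Delta]-1)^2$. It is uniformly $O(N^{-2s})$. Since $s\ge m_*+2$, its integral in $x'$ is $O(N^{-2(s+m_*+2)})$.

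The chain rule, uniform ergodicity and the boundedness of the invariant density now bound the Kullback–Leibler divergence between the two laws of $(Y_0,\dots,Y_n)$ by
$$CnN^{-2(s+m_*+2)}+C.$$
This is bounded for $N=n^{1/(2(s+m_*+2))}$. When the divergence is bounded, the sum of the two error probabilities of any test is bounded below [25, Theorem 2.2]. The quadratic risk is therefore at least $cN^{-2s}$. ∎

**End of the proofs of Theorems 2.3 and 2.4.** The lower bounds of Theorem 2.4 are contained in Proposition D.1. For Theorem 2.3, apply the proposition at any interior point if $\Delta$ is an integer, and at a short point with $x,y\notin\mathbb G$ otherwise. In both cases $m_*=\lceil\Delta\rceil$. ∎
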